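\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[small,bf]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Optimal Dependency and Rewards: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the two-period model of Solan, Tabbach, and Zhao, where a principal
with budget $w$ maximizes the expected number of tasks that an agent performs.
She chooses both the rewards and the joint distribution of the agent's two
private costs, each of which must be uniform on $[0,1]$, and the agent performs
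when indifferent. We give a short proof of their theorem that, for $w\le1$, the
optimal schemes are exactly the \emph{purely sustained} ones and, if
$w\le\frac12$, the \emph{purely sufficient} ones. One inequality, which does not
involve the cost correlation, determines the rewards. Expanding one square then
determines the correlation in the sustained case. We also give short treatments
of independent costs, where we correct the optimal rule for $1<w<\frac32$, and of
the two pure rules under FGM copulas.
\end{abstract}

\section{Introduction}

A principal who wants a task done twice, and has a fixed sum to pay for it, faces
a trade-off. Money promised for the first performance is not available for the
second, and money promised for a late start encourages the agent to wait. The
best way to resolve this trade-off depends on what the agent's cost today tells
him about his cost tomorrow.

\citet{STZ}, henceforth STZ, study this problem when the cost in each period is
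uniform on $[0,1]$ and an indifferent agent performs. Their most general result
(their Proposition~3) lets the principal choose any dependence between the two
costs, and lists all optimal schemes for every budget $w\le1$. There are only two
kinds. In one, the whole budget rewards the first performance, and the two costs
are never both below $w$; this is possible only if $w\le\frac12$. In the other,
the whole budget rewards the second performance, and the two costs sum to $w$
whenever the first is below $w$.

In this paper we prove this characterization in full by a simpler argument. The
idea is to sharpen the bound $2w$ on the expected number of performances until
its equality case can be read off. Let $x$ be the period~1 reward, and let the
period~2 reward be $z$ for an agent who has already performed and $y$ for one who
has not. Performing in period~1 is worth at most $x+(z-y)^+$ to the agent,
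whatever he believes about his future cost. Performing in period~2 is worth at
most $\max(y,z)$. With uniform costs, the expected number of performances is at
most the sum of these two amounts, which is
\[
(x+z)+|y-z|.
\]
Neither term can exceed $w$. Both equal $w$ only for the rules $(x,y,z)=(w,w,0)$
and $(0,0,w)$, so the rewards are found before the cost correlation is examined
at all.

The correlation then follows quickly. Under the first rule nobody performs twice,
so the two low-cost events must be disjoint. Under the second rule, performing in
period~1 buys an option whose payoff is the period~2 surplus. At an optimum, the
price paid and the payoff have the same second moment, and the agent's
willingness to pay forces them to be equal.

For completeness we also treat the other two propositions of STZ, which concern
restricted forms of dependence. The proof of the main result does not use them.

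Section~\ref{sec:lit} compares our argument with earlier work.
Section~\ref{sec:model} sets up the model and proves the bound.
Section~\ref{sec:main} contains the characterization, Section~\ref{sec:other} the
restricted cases, and Section~\ref{sec:concl} closing comments.

\section{Related Literature}\label{sec:lit}

The model, the characterization, and the two families of schemes are due to STZ,
and theirs is the only earlier proof we know of. We keep its overall plan, which
is to show that the bound $2w$ is attained and to study the equality case. STZ
normalize $x+z=w$ by a separate lemma, and exclude $0<z<w$ by a case distinction,
in which the period~2 cutoff $\max(y,z)$ already appears. To show that $z=w$
implies $y=0$, they take limits of the conditional distribution of the second
cost as the first cost approaches $w$, and integrate by parts. Our
Lemma~\ref{lem:bound} replaces all three steps and needs no conditional
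densities.

For the rule $(0,0,w)$, STZ show that the agent's incentive constraint binds, and
then compute that a correlation coefficient is $-1$, first for $w=1$ and then
conditionally for $w<1$. Our last step is a shorter form of this second-moment
argument, which uses the constraint as an inequality and treats all budgets at
once. The underlying device is classical. It is a textbook exercise that
$\E[Y\mid X]=X$ and $\E[X^2]=\E[Y^2]<\infty$ imply $X=Y$ almost surely
\citep{Durrett}, and \citet{Gilat} proves related statements under a first-moment
assumption. We carry out the one-line computation that we need.

Two related papers assume independence over time. \citet{LeshemTabbach} explain
record-based sanctions in a two-period model through the option values they
create. \citet{Liu} studies non-negative rewards that are costly to the
principal, and gives conditions under which it is optimal to require consecutive
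work. We use no result from either paper.

\section{Model}\label{sec:model}

In each of two periods, a risk-neutral agent (he) decides whether to perform a
task. Performing costs him $A$ in period~1 and $B$ in period~2, and he privately
learns each cost at the start of its period. Not performing is free, and there is
no discounting. The joint distribution $G$ of $(A,B)$ has uniform marginals on
$[0,1]$; it need not have a density.

A principal (she) with budget $w\ge0$ observes the agent's actions and commits to
a \emph{rewarding rule} $(x,y,z)$. She pays $x$ for performance in period~1. For
performance in period~2 she pays $z$ if the agent performed in period~1, and $y$
if he did not. The constraints are
\[
x,y,z\ge0,\qquad x+z\le w,\qquad y\le w.
\]
A \emph{scheme} is a pair $\big(G,(x,y,z)\big)$. The agent knows the scheme,
maximizes his expected rewards net of costs, and, as in STZ, performs when
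indifferent.

Write $t^+=\max(t,0)$. In period~2 the agent performs exactly when $B$ is at most
the reward on offer, so his surplus in that period is $(z-B)^+$ or $(y-B)^+$. He
therefore performs in period~1 exactly when
\begin{equation}\label{eq:IC}
A\le x+\E\big[(z-B)^+-(y-B)^+\bigm| A\big].
\end{equation}
Let $D_i$ be the event that he performs in period $i$. The principal maximizes
the \emph{performance level} $V=\Prob(D_1)+\Prob(D_2)$. All relations between
events or random variables are understood up to null sets.

\subsection{A bound on the performance level}

\begin{lemma}\label{lem:bound}
Under every scheme, $D_1\subseteq\{A\le w\}$, $D_2\subseteq\{B\le w\}$, and
\[
V\le(x+z)+|y-z|\le2w.
\]
If $V=2w$, the rewarding rule is $(w,w,0)$ or $(0,0,w)$.
\end{lemma}

\begin{proof}
Since $(z-B)^+-(y-B)^+\le(z-y)^+$, Eq.~\eqref{eq:IC} shows that performance in
period~1 requires $A\le x+(z-y)^+$. Performance in period~2 requires
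$B\le\max(y,z)=z+(y-z)^+$. Each of these cutoffs lies in $[0,w]$. As the costs
are uniform, $V$ is at most the sum of the cutoffs, $(x+z)+|y-z|$. This sum
equals $2w$ only if $x+z=w$ and $\{y,z\}=\{0,w\}$.
\end{proof}

\section{Optimal Schemes under Unrestricted Cost Correlation}\label{sec:main}

Suppose that $w\le1$ and that the principal may choose any $G$ with uniform
marginals. STZ single out the following two families.\footnote{STZ express the
conditions on $G$ through a version of the conditional distribution of $B$ given
$A=c$: for $c\le w$, it is carried by $[w,1]$ in the first family and by the
point $w-c$ in the second. Our formulations are equivalent, since conditional
distributions are determined only for almost every $c$, and $\Prob(B=w)=0$.}

\begin{definition}
A scheme is \emph{purely sufficient} if its rewarding rule is $(w,w,0)$ and
$\Prob(A\le w,\,B\le w)=0$.
\end{definition}

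\begin{definition}
A scheme is \emph{purely sustained} if its rewarding rule is $(0,0,w)$ and
$A+B=w$ almost surely on the event $\{A\le w\}$.
\end{definition}

\begin{example}\label{ex}
Let $A$ be uniform on $[0,1]$. Set $B=w-A$ when $A\le w$, and $B=A$ otherwise.
Reflecting the interval $[0,w]$ preserves the uniform distribution, so a purely
sustained scheme exists for every $w\le1$. For $w\le\frac12$, the choice $B=1-A$
yields a purely sufficient scheme.
\end{example}

We can now state the main result.

\begin{proposition}[STZ, Proposition 3]\label{prop:main}
If $0\le w\le\frac12$, the optimal schemes are exactly the purely sufficient and
the purely sustained schemes. If $\frac12<w\le1$, they are exactly the purely
sustained schemes. In both cases the optimal performance level is $2w$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To see why the costs must sum to $w$ under the rule $(0,0,w)$, think of the agent
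as paying $A$ for the payoff $(w-B)^+$. At an optimum all types below $w$ pay, so
prices and payoffs have the same distribution in the population. The types who
pay the most must then receive the highest payoffs, which leaves no slack for the
others. The proof captures this by weighting each type's incentive constraint by
the price he pays.

\begin{remark}
\begin{enumerate}
\item In a purely sustained scheme all types below $w$ are indifferent in
period~1, so the tie-breaking convention matters for the optimality of these
schemes.
\item Like STZ, we state the characterization for rules that do not reward
inaction. Other rules cannot do better. As long as total payments lie in $[0,w]$,
an agent whose current cost exceeds $w$ gains by skipping the task and leaving
any later action unchanged, so $V\le2w$.
\end{enumerate}
\end{remark}

\section{Restricted Cost Correlation}\label{sec:other}

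We turn to the two settings in which STZ restrict $G$. In this section
$0<w<\frac32$.

\subsection{Independent costs}

Define, for $w\le1$ and for $w\ge1$ respectively,
\[
g(w)=\tfrac13\Big(w+1-\sqrt{4w^2-10w+7}\Big)^+,\qquad
k(w)=\tfrac13\Big(2-\sqrt{6w-5}\Big).
\]

\begin{proposition}\label{prop:iid}
Let $A$ and $B$ be independent. For $0<w<1$, the only optimal rule is
$(w-g(w),\,w,\,g(w))$. For $1<w<\frac32$, the optimal rules are
$(w-z,\,k(w),\,z)$ with $1\le z\le w$. For $w=1$, they are
$(\frac23,1,\frac13)$ and $(0,\frac13,1)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

For $w\le1$ these are the rules in Proposition~1 of STZ, who round the point
$2-\sqrt2$ at which $g$ becomes positive to $0.6$. For $w>1$ their value of $y$
needs to be replaced by $k(w)$. They give
$y=\frac13\big(w+1-\sqrt{4w^2+2w-5}\big)$ for $w\le1.4$, and $y=0$ for
$w\ge1.4$. As a direct check, the rule $(0,y,w)$ with $1<w<\frac32$ and $y\le1$
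yields $V=y+(w-\frac12-\frac12y^2)(2-y)$. The derivative at $y=0$ is
$\frac32-w>0$, so $y=0$ is not optimal. Their qualitative conclusion, that the
emphasis moves from the first performance to the second at $w=1$, is unaffected.

\subsection{FGM copulas}

For $\theta\in[-1,1]$, the Farlie--Gumbel--Morgenstern (FGM) copula is the
distribution function $G_\theta(a,b)=ab\big(1+\theta(1-a)(1-b)\big)$. The next
statement is Proposition~2 of STZ, with the ranges in which $V$ is constant made
explicit.

\begin{proposition}\label{prop:fgm}
Let $G=G_\theta$ and $0<w<\frac32$.

\noindent(i) Under the rule $(w,w,0)$, $V$ is strictly decreasing in $\theta$ if
$w<1$, and $V=1$ if $w\ge1$.

\noindent(ii) Under the rule $(0,0,w)$, $V$ is strictly increasing in $\theta$ if
$w<1$. If $w\ge1$, then $V=\min\big\{2,\,1+\frac{6(w-1)}{3+\theta}\big\}$, which
is non-increasing in $\theta$.
\end{proposition}

\begin{proof}
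See Appendix~\ref{app:fgm}.
\end{proof}

\section{Conclusion}\label{sec:concl}

When $w\le1$ and any dependence between two uniform costs is available, the
principal's two design choices can be analyzed one after the other. The bound
$V\le(x+z)+|y-z|$ leaves two rewarding rules, and for each of them the condition
on the costs follows in a few lines. This separation relies on the bound $2w$
being attainable. When it is not, as with independent costs, intermediate rewards
can be optimal.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\noindent\underline{Step 1}: Both families attain $2w$.

In a purely sufficient scheme, an agent with $A\le w$ knows that $B>w$, so
\eqref{eq:IC} holds and he performs in period~1. An agent with $B\le w$ had $A>w$
and did not perform in period~1, so he is offered $y=w$ and performs in period~2.

In a purely sustained scheme, an agent with $A\le w$ knows that $(w-B)^+=A$, so
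\eqref{eq:IC} holds with equality. He performs in period~1, and again in period~2
because $B\le w=z$.

Thus both families attain the bound $2w$ of Lemma~\ref{lem:bound}. The second
family is non-empty by Example~\ref{ex}, so a scheme is optimal if and only if
$V=2w$.

\medskip
\noindent\underline{Step 2}: No other scheme attains $2w$.

Suppose $V=2w$. By Lemma~\ref{lem:bound}, $D_1=\{A\le w\}$, $D_2=\{B\le w\}$, and
one of two cases occurs.

\medskip
\underline{Case 1}: The rule is $(w,w,0)$. A second performance requires $B=0$,
so $\Prob(A\le w,\,B\le w)=\Prob(D_1\cap D_2)=0$. The scheme is purely
sufficient, and $2w=\Prob(D_1\cup D_2)\le1$.

\medskip
\underline{Case 2}: The rule is $(0,0,w)$. Put
\[
S=(w-B)^+,\qquad T=A\cdot\mathbf 1_{\{A\le w\}}.
\]
The marginals are uniform, so $\E[S^2]=\E[T^2]=w^3/3$. Since \eqref{eq:IC} holds
on $\{A\le w\}$, we have $0\le T\le\E[S\mid A]$. Multiplying by $T$, which is a
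function of $A$, and taking expectations gives $\E[T^2]\le\E[ST]$. Hence
\[
\E\big[(S-T)^2\big]=2\,\E[T^2]-2\,\E[ST]\le0,
\]
and $S=T$ almost surely. On $\{0<A\le w\}$ this says that $w-B=A$, so the scheme
is purely sustained. \qed

\subsection{Proof of Proposition \ref{prop:iid}}\label{app:iid}

Let $F$ be the distribution function of $U[0,1]$, and put $m=\min(w,1)$,
$Y=F(y)$, and $Z=F(z)$. For $t\ge0$ let $\varphi(t)=\E[(t-B)^+]$ and
$\psi(t)=t-\varphi(t)$. The function $\varphi$ is strictly increasing and equals
$t^2/2$ on $[0,1]$. The function $\psi$ is strictly increasing on $[0,1]$ and
constant afterwards.

\medskip
\noindent\underline{Step 1}: An upper bound.

By \eqref{eq:IC}, the period~1 cutoff is
\[
c=x+z-\psi(z)-\varphi(y)\le w-\psi(Z)-\varphi(Y)=:C,
\]
with equality exactly when $x+z=w$ and $y\le1$. Since $Y,Z\le m$, we have
$C\ge w-m\ge0$, and so $F(c)\le C$. Substituting $C=w-Z+\frac12(Z^2-Y^2)$ gives
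\begin{equation}\label{eq:U}
\begin{split}
V=Y+F(c)(1+Z-Y)&\le Y+C(1+Z-Y)\\
&=w+(w-1)(Z-Y)+\tfrac12(Z-Y)^2(Y+Z-1).
\end{split}
\end{equation}

\noindent\underline{Step 2}: Maximizing the bound over $(Y,Z)\in[0,m]^2$.

Let $t=|Z-Y|$. As $Y+Z\le2m-t$, the last expression in \eqref{eq:U} is at most
\[
p(t)=w+|w-1|\,t+\tfrac12t^2(2m-1-t).
\]
For $t>0$, equality holds exactly when $\max(Y,Z)=m$ and $(w-1)(Z-Y)\ge0$. The
derivative $p'(t)=|w-1|+(2m-1)t-\frac32t^2$ is positive on $(0,\tau)$ and
negative on $(\tau,\infty)$, where
\[
\tau=\tfrac13\Big(2m-1+\sqrt{(2m-1)^2+6|w-1|}\Big)>0.
\]
The best value of $t$ is therefore $\min(\tau,m)$. The maximizers are
$(Y,Z)=(w,g(w))$ if $w\le1$ and $(Y,Z)=(k(w),1)$ if $w\ge1$, with both occurring
at $w=1$.

\medskip
\noindent\underline{Step 3}: The bound is attained.

At the first maximizer $C=\psi(w)-\psi(g(w))$, and $Y-Z<1$ because either $w<1$
or $Z=\frac13$. At the second, $C=w-\frac12-\frac12Y^2$ with $0<Y\le\frac13$. In
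both cases $0<C<1$ and $1+Z-Y>0$. Hence \eqref{eq:U} is an equality there exactly
when $c=C$, that is, when $x+z=w$ and $y\le1$. This gives the rules in the
statement. \qed

\subsection{Proof of Proposition \ref{prop:fgm}}\label{app:fgm}

As in STZ, we track the period~1 cutoff. Given $A$, the density of $B$ is
$1+\theta(1-2A)(1-2b)$.

\medskip
\noindent\underline{Case 1}: $w<1$. Here
$\E[(w-B)^+\mid A]=\frac12w^2+\theta\kappa(1-2A)$, where
$\kappa=\frac12w^2-\frac13w^3\in(0,\frac16)$. By \eqref{eq:IC}, the cutoffs under
the rules $(w,w,0)$ and $(0,0,w)$ are, respectively,
\[
c_1=\frac12-\frac{(1-w)^2}{2(1-2\theta\kappa)},\qquad
c_2=\frac12-\frac{1-w^2}{2(1+2\theta\kappa)}.
\]
Both are below $\frac12$, and both are positive because type $0$ strictly prefers
to perform. The corresponding performance levels are
\[
\Prob(A\le c_1\text{ or }B\le w)=c_1+w-G_\theta(c_1,w)
\qquad\text{and}\qquad c_2+G_\theta(c_2,w).
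\]
Each is non-decreasing in its cutoff. As $\theta$ rises, $c_1$ falls, $c_2$
rises, and $G_\theta$ rises strictly on $(0,1)^2$. Both claims follow.

\medskip
\noindent\underline{Case 2}: $w\ge1$. Under $(w,w,0)$ the agent performs exactly
once. Under $(0,0,w)$ he performs twice if $A+\E[B\mid A]\le w$, and otherwise
not at all. Since $\E[B\mid A]=\frac12+\frac\theta3(A-\frac12)$, this condition
reads $A\le\frac12+\frac{3(w-1)}{3+\theta}$, which gives the formula. \qed

\end{document}
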